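\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\Pb{\mathbf{P}}
\newcommand\Qb{\mathbf{Q}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\,{\rm d}}

\begin{document}
\title{Poisson Versus Self-correcting:\\ the Distance to the Neyman--Pearson Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the problem of testing a Poisson process against self-correcting
alternatives, simulated power curves of the likelihood ratio and Wald tests
merge with the Neyman--Pearson envelope when the level $\varepsilon$ is small.
We find the maximal distances to the envelope as
$L=\ln(1/\varepsilon)\to\infty$. In the limit (unit root) experiment the
likelihood ratio test has distance $\sim(16e\sqrt\pi)^{-1}L^{-3/2}$, and no
test has a better constant. The Wald test has distance of exact order
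$L^{-1/2}$. For the stress-release process itself, observed on $[0,T]$, the
distance of the likelihood ratio test vanishes whenever $L=o(T)$. That of the
Wald test passes from $0$ to $1$ at $L\asymp T^{2/3}$, along an explicit curve.
\end{abstract}

\section{Introduction}

A counting process $X=\{X_t,\,t\ge0\}$ is self-correcting (Isham and Westcott
\cite{IW}) if its intensity increases when the number of events falls behind a
linear schedule. We choose the time unit so that the scheduled rate is $1$.
The intensity is then
$$
\psi(\vartheta\,\xi_{t-}),\qquad \xi_t=t-X_t,\qquad \vartheta\ge0,
$$
where $\psi(0)=\psi'(0)=1$. The main example is the stress-release model
$\psi(x)=e^x$ of seismology. Given the trajectory on $[0,T]$, one wants to test
$\vartheta=0$ (Poisson process) against $\vartheta>0$.

This problem was studied by Ogata and Vere-Jones \cite{OV}, Luschgy \cite{Lu},
and Dachian and Kutoyants \cite{DK}. With $\vartheta=u/T$ and $T\to\infty$ it
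converges to the problem of testing $u=0$ against $u>0$ for the
Ornstein--Uhlenbeck process
\begin{equation}\label{OU}
{\rm d}Y_s=-uY_s\dd s+{\rm d}W_s,\qquad Y_0=0,\qquad 0\le s\le1 .
\end{equation}
Here no test is uniformly most powerful. Nevertheless, the $10^7$ simulations
in \cite{DK} do not separate the likelihood ratio test $\bar\phi$ and the Wald
test $\hat\phi$ from the Neyman--Pearson envelope at the level
$\varepsilon=0.05$. They do separate them at $\varepsilon=0.5$. This dependence
on the level raises three questions. Do the tests reach the envelope as
$\varepsilon\to0$? How close can any test come? And is this a property of the
point process, or only of its limit?

Denote by $\beta^\circ(u)$ the envelope, i.e., the greatest power at $u$ of a
test of size at most $\varepsilon$. The {\sl shortcoming} of a test $\phi$ and
its maximum are
$$
r(u,\phi)=\beta^\circ(u)-\Ex_u\phi,\qquad \rho(\phi)=\sup_{u>0}r(u,\phi).
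$$
A test minimizing $\rho$ is called {\sl most stringent}. Put
$L=\ln(1/\varepsilon)$. For the experiment \eqref{OU} we prove (Theorems
\ref{T1} and \ref{T2}) that
$$
\rho(\bar\phi)\sim\inf_\phi\rho(\phi)\sim\frac{1}{16e\sqrt\pi\,L^{3/2}},\qquad
\rho(\hat\phi)\sim\frac{4\ln(4/3)-1}{8\sqrt{\pi L}} .
$$
Thus the likelihood ratio test is asymptotically most stringent, and the loss
of the Wald test is larger by a factor of order $L$. This is opposite to the
ranking given in \cite{DK} for fixed $\varepsilon$ and $u\to\infty$.

We then return to the stress-release process and let $\varepsilon\to0$ and
$T\to\infty$ together, with $L=o(T)$. Theorem \ref{T3} gives the maximal
shortcomings over all $\vartheta>0$:
$$
\rho_T(\bar\phi_T)=o(1),\qquad
\rho_T(\hat\phi_T)=2\,\Phi\Bigl(\frac{11\sqrt2}{144}\,\frac{L^{3/2}}{T}\Bigr)-1+o(1).
$$
Here and below $\Phi$ and $p$ are the standard normal distribution function and
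density.

The experiment \eqref{OU} is also the limit of the unit root problem in
autoregression. There the closeness to the envelope is known as ``near
efficiency''. It was established by numerical evaluation at given levels, by
Elliott, Rothenberg and Stock \cite{ERS} for point optimal tests and by Jansson
and Nielsen \cite{JN} for the likelihood ratio test. We know of no earlier rate
for this distance, and of no lower bound for it valid for all tests. Theorem
\ref{T1} also justifies the usual advice \cite{Ki,ERS} to use the point optimal
test which touches the envelope at power $1/2$. Sharp tail asymptotics of the
maximum likelihood estimator (MLE) in \eqref{OU} are due to Bercu, Coutin and
Savy \cite{BCS}.

The study of shortcomings at vanishing levels goes back to Oosterhoff and van
Zwet \cite{OZ} and Kallenberg \cite{Ka1}, who treated independent samples from
multinomial and exponential families. For a sample of size $n$ from a curved
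exponential family, Kallenberg \cite{Ka2} found the rate $L^{3/2}/n$ for the
locally most powerful test. Akahira \cite{Ak} showed that the MLE can be
inefficient in the large deviation sense in such a family. The idea that the
loss of power is governed by curvature is due to Efron \cite{Ef}; see also
Amari \cite{Am}. Those results concern regular models and do not apply at
$\vartheta=0$. Indeed, the maximal shortcoming of the locally most powerful
test in \eqref{OU} tends to $1$.

\section{The Likelihood Ratio Test}

In this section and the next we observe \eqref{OU}. The log-likelihood ratio is
$$
l(u)=\frac u2(1-R)-\frac{u^2}2J,\qquad R=Y_1^2,\qquad J=\int_0^1Y_s^2\dd s .
$$
The likelihood ratio test $\bar\phi$ rejects the hypothesis if
$\sup_u l(u)>m/4$. The Wald test $\hat\phi$ rejects it if the MLE exceeds $m$.
The Neyman--Pearson test against $u$ rejects it if $l(u)>d_\varepsilon(u)$.
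Each test has its own threshold, chosen to give size $\varepsilon$.

Let $\tilde\phi$ be the Neyman--Pearson test against a point $\tilde u$ with
$\beta^\circ(\tilde u)=1/2$. The critical regions of $\bar\phi$, $\hat\phi$ and
$\tilde\phi$ have the form $\{2mJ<w(R)\}$, where respectively
\begin{equation}\label{w}
w(R)=(1-R)_+^2,\qquad w(R)=1-R,\qquad w(R)=1-2mR/\tilde u .
\end{equation}
In the last case $m=\tilde u^2/(2\tilde u-4d_\varepsilon(\tilde u))$. The
letters $c,C$ denote positive constants.

\begin{theorem}\label{T1}
As $\varepsilon\to0$,
$$
\rho(\bar\phi)\sim\rho(\tilde\phi)\sim\inf_{\phi:\ \Ex_0\phi\le\varepsilon}\rho(\phi)
\sim\frac1{16e\sqrt\pi\,L^{3/2}} .
$$
\end{theorem}

\noindent{\bf Proof.} We use two standard forms of the Neyman--Pearson lemma,
which are not specific to this model. First, for every $y$,
\begin{equation}\label{NP1}
\Pb_u\{l(u)>L\}\le\beta^\circ(u)\le\Pb_u\{l(u)>L-y\}+e^{-y}.
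\end{equation}
Second, $\beta^\circ(u)\le\Ex_0(e^{l(u)}-e^d)_++\varepsilon e^d$ for every $d$,
with equality at $d=d_\varepsilon(u)$. Hence a test of size $\varepsilon$
satisfies
\begin{equation}\label{NP2}
r(u,\phi)=\min_d B(u,\phi,d),\quad
B(u,\phi,d)=\Ex_u\bigl|1-e^{d-l(u)}\bigr|\,\bigl|{\bf1}_{\{l(u)>d\}}-\phi\bigr|,
\end{equation}
with the minimum at $d_\varepsilon(u)$. If the size is at most $\varepsilon$,
then $r(u,\phi)\ge B(u,\phi,d_\varepsilon(u))$.

The expectation $B$ is taken over a thin strip, so we need a local limit
theorem. Put
$$
V=\sqrt{2u^3}\Bigl(J-\frac1{2u}\Bigr),\quad \eta=\sqrt{2u}\,Y_1,
\quad\mbox{so that}\quad l(u)=\frac u4-\sqrt{\frac u8}\,V-\frac{\eta^2}4 .
$$

\begin{lemma}\label{L1}
Under $\Pb_u$ the vector $(V,\eta)$ has a density $p_u$, and
$$
\sup_{v,x}e^{|v|+x^2/3}\,|p_u(v,x)-p(v)p(x)|\longrightarrow0,\qquad u\to\infty .
$$
\end{lemma}

\noindent{\bf Proof.} We start from the classical formula (see \cite{BS})
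$$
\Ex_0\bigl[e^{-\alpha^2J/2};\,Y_1\in{\rm d}y\bigr]
=\Bigl(\frac{\alpha}{2\pi\sinh\alpha}\Bigr)^{1/2}e^{-\frac12y^2\alpha\coth\alpha}\dd y .
$$
Let ${\rm Re}\,z<\sqrt{u/8}$ and $\omega=(1-z\sqrt{8/u})^{1/2}$. A change of
measure and analytic continuation give
$\Ex_u[e^{zV};\eta\in{\rm d}x]=\hat p_u(z,x)\dd x$, where
$$
\hat p_u(z,x)=\Bigl(\frac{\omega/2\pi}{1-e^{-2u\omega}}\Bigr)^{1/2}
\exp\Bigl\{\frac u2(1-\omega)-z\sqrt{\frac u2}-\frac{x^2}4(1+\omega\coth u\omega)\Bigr\}.
$$
For fixed $z$ we have $\omega=1-z\sqrt{2/u}-z^2/u+O(u^{-3/2})$. Therefore
$\hat p_u(z,x)\to e^{z^2/2}p(x)$, locally uniformly in $x$.

Now let $z=\pm1+i\tau$, and let $\omega_0\to1$ be the value of $\omega$ at
$\tau=0$. The identity $2({\rm Re}\,\omega)^2=\omega_0^2+|\omega|^2$ gives, for
large $u$,
$$
|\omega|\le\sqrt2\,{\rm Re}\,\omega,\qquad
u({\rm Re}\,\omega-\omega_0)\ge c\min(\tau^2,|\tau|^{1/2}).
$$
In particular $\omega\coth u\omega-\omega\to0$ uniformly in $\tau$, and
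$$
|\hat p_u(z,x)|\le C(1+|\tau|)\exp\bigl\{-c\min(\tau^2,|\tau|^{1/2})-2x^2/5\bigr\}.
$$
By dominated convergence,
$\int\sup_xe^{x^2/3}|\hat p_u(z,x)-e^{z^2/2}p(x)|\dd\tau\to0$. Fourier
inversion on the two lines ${\rm Re}\,z=\pm1$ proves the lemma.

\bigskip

The density of $(l(u),\eta)$ under $\Pb_u$ is therefore
$$
q_u(y,x)=\sqrt{8/u}\;p_u\bigl(\sqrt{8/u}\,(u/4-y-x^2/4),\,x\bigr).
$$
Integrating $e^{-y}q_u(y,x)$, we get, as $u\to\infty$,
\begin{equation}\label{size}
\Pb_0\{l(u)>d+\alpha\eta^2\}\sim\sqrt{\frac8u}\;
p\Bigl(\frac{u-4d}{\sqrt{2u}}\Bigr)\frac{e^{-d}}{\sqrt{1+2\alpha}},
\end{equation}
provided $|\alpha|\le1/8$ and $d=u/4+O(\sqrt u)$. Taking $\alpha=0$ and
$d=L$, $d=L-\ln L$, we find
\begin{equation}\label{d}
d_\varepsilon(u)=L+O(\ln L)\qquad\mbox{if}\quad u=4L+O(\sqrt L).
\end{equation}
Since $l(u)\le u/2$, inequality \eqref{NP1} gives $\beta^\circ(u)\le e^{-L/2}$
for $u\le L$. Together with Lemma \ref{L1} it also gives
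\begin{equation}\label{env}
\beta^\circ(u)=\Phi\bigl((u-4L)/\sqrt{2u}\bigr)+o(1)\qquad\mbox{uniformly in }u\ge L .
\end{equation}
Hence $\tilde u=4L+o(\sqrt L)$. With $d=d_\varepsilon(\tilde u)$, the constant
$m$ of the test $\tilde\phi$ equals
$4d+(\tilde u-4d)^2/(2\tilde u-4d)=\tilde u+o(\sqrt L)$. So the next lemma
applies to all three tests \eqref{w}.

\begin{lemma}\label{L2}
Let $\phi$ have size $\varepsilon$, and let its critical region contain
$\{2mJ<1-3R\}$ and be contained in $\{2mJ<1-R\}$. Then $m=4L+O(\ln L)$, and
$r(u,\phi)=O(m^{-2})$ uniformly in $|u-m|\ge\sqrt{2m}\,\ln^2m$.
\end{lemma}

\noindent{\bf Proof.} The smaller region has positive probability for each $m$
and decreases with $m$, so $m\to\infty$. At $u=m$ the two regions are
$\{l(m)>m/4\pm\eta^2/8\}$. By \eqref{size},
$\varepsilon\asymp m^{-1/2}e^{-m/4}$, which is the first assertion.

If $u\ge m+\sqrt{2m}\ln^2m$, acceptance of the hypothesis implies
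$$
\sqrt2\,|V|+\frac{3\eta^2}{2\sqrt u}\ge\frac{u-m}{\sqrt u}\ge\ln^2m .
$$
If $L\le u\le m-\sqrt{2m}\ln^2m$, the event $l(u)>L-2\ln L$ implies
$|V|\ge\frac12\ln^2m$. By Lemma \ref{L1}, both events have probability
$O(m^{-2})$. This bounds $1-\Ex_u\phi$ in the first case and, by \eqref{NP1},
$\beta^\circ(u)$ in the second. The case $u\le L$ was treated above. The lemma
is proved.

\bigskip

It remains to consider $u=m+t\sqrt{2m}$ with $|t|\le\ln^2m$. Put
$$
k_0=\frac u2-\frac{u^2}{4m}=\frac m4-\frac{t^2}2 .
$$
For $|x|\le\ln m$ and $|y-k_0|\le\ln^2m$, the first argument of $p_u$ in the
formula for $q_u$ is $t+o(1)$. Hence, uniformly in these $t,x,y$,
\begin{equation}\label{q}
q_u(y,x)=\sqrt{8/m}\,\bigl[p(t)p(x)+o(1)\,e^{-|t|-x^2/3}\bigr].
\end{equation}

{\sl Upper bound.} Each of the three critical regions can be written as
$\{l(u)>k(\eta)\}$. For $x^2<2u$, the difference $k(x)-k_0$ equals
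\begin{equation}\label{k}
\frac{u-m}{4m}x^2-\frac{x^4}{16m}\ \ \mbox{for }\bar\phi,\qquad
-\frac{k_0}{2u}x^2\ \ \mbox{for }\hat\phi,\qquad
\frac{u-\tilde u}{4\tilde u}x^2\ \ \mbox{for }\tilde\phi .
\end{equation}
Let $d=k_0+O(1)$. Each region lies in $\{2mJ<1-R\}$, on which
$l(u)>k_0-\eta^2/7$, because $k_0/2u\to1/8$. The integrand in \eqref{NP2} is
thus at most $Ce^{\eta^2/7}$, and the set $|\eta|>\ln m$ contributes
$O(m^{-2})$. Put
$$
g(y)=e^y-1-y,\qquad\mbox{so that}\qquad \int_d^k(1-e^{d-y})\dd y=g(d-k).
$$
By \eqref{q},
\begin{equation}\label{B}
B(u,\phi,d)=\sqrt{\frac8m}\int_{|x|\le\ln m}\!\!g\bigl(d-k(x)\bigr)
\bigl[p(t)p(x)+o(1)e^{-|t|-x^2/3}\bigr]\dd x+O(m^{-2}).
\end{equation}
For $\bar\phi$ and $\tilde\phi$ the coefficient of $x^2$ in \eqref{k} is
$t'/\sqrt{8m}$ with $t'=t+o(1)$. Choose $d=k_0+t'/\sqrt{8m}$. Then
$g(d-k(x))=t'^2(x^2-1)^2/16m+o(1/m)$ uniformly, and so
$$
r(u,\phi)\le\frac{t^2p(t)+o(1)}{\sqrt8\,m^{3/2}}
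\le\frac{2p(\sqrt2)+o(1)}{\sqrt8\,m^{3/2}}=\frac{1+o(1)}{16e\sqrt\pi\,L^{3/2}} .
$$

{\sl Lower bound.} Let now $m=4L$ and $u_\pm=m\pm2\sqrt m$, i.e.,
$t=\pm\sqrt2$. Denote by $\phi_\pm$ the Neyman--Pearson tests against $u_\pm$,
and by $d_\pm$ their thresholds. Let $\phi$ be any test of size at most
$\varepsilon$. By sufficiency we may suppose that it is a function of
$\zeta=m^2J/2$ and $\chi=\sqrt{2m}\,Y_1$. We have
$$
l(u_\pm)-d_\pm=\frac{u_\pm^2}{m^2}\bigl(\zeta_\pm(\chi)-\zeta\bigr),\qquad
\zeta_\pm(x)=a_\pm-\frac{m\,x^2}{4u_\pm},
$$
where $a_\pm=m/4+O(\ln m)$ by \eqref{d}. Thus
$\zeta_+(x)-\zeta_-(x)=\kappa\,(x^2-s)$, with $\kappa\sim m^{-1/2}$ and some
real $s=s(m)$.

Fix $K>0$. For $|x|\le K$ take the interval of values of $\zeta$ which starts
at $\zeta_+(x)$, points towards $\zeta_-(x)$, and has length
$\delta(x)=\kappa\min(|x^2-s|,K)$. On this interval the following holds
uniformly.
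\begin{itemize}
\item Exactly one of $\phi_\pm$ rejects, so $|\phi_+-\phi|+|\phi_--\phi|=1$.
\item At distance $y$ from $\zeta_+(x)$, both factors $|1-e^{d_\pm-l(u_\pm)}|$
are at least $(1-o(1))\min(y,\delta(x)-y)$.
\item By \eqref{q}, the density of $(\zeta,\chi)$ under both $\Pb_{u_\pm}$ is
$(1+o(1))\sqrt{8/m}\,p(\sqrt2)p(x)$.
\end{itemize}
We add the two inequalities $\rho(\phi)\ge B(u_\pm,\phi,d_\pm)$ and use
$\int_0^\delta\min(y,\delta-y)\dd y=\delta^2/4$. This gives
$$
2\rho(\phi)\ge(1-o(1))\sqrt{\frac8m}\,\frac{p(\sqrt2)}{4m}\,A_K,\qquad
A_K=\inf_s\int_{-K}^K\min(|x^2-s|,K)^2p(x)\dd x,
$$
where $o(1)$ does not depend on $\phi$. Fatou's lemma, along a subsequence of
near minimizers converging in $[-\infty,\infty]$, shows that
$\liminf_{K\to\infty}A_K\ge\inf_s\int(x^2-s)^2p(x)\dd x=2$. The lower bound
therefore matches the upper one, and Theorem \ref{T1} is proved.

\section{The Wald Test and the Score Function Test}

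The score function (locally most powerful) test $\phi^*$ has the critical
region $\{|Y_1|<z\}$, where $2\Phi(z)-1=\varepsilon$.

\begin{theorem}\label{T2}
As $\varepsilon\to0$,
$$
\rho(\hat\phi)\sim\frac{4\ln(4/3)-1}{8\sqrt{\pi L}},\qquad\quad\rho(\phi^*)\to1 .
$$
\end{theorem}

\noindent{\bf Proof.} For the Wald test, \eqref{k} gives $k(x)=k_0-x^2/8+o(1)$
on $|x|\le\ln m$. By \eqref{B}, uniformly in $|t|\le\ln^2m$ and bounded
$\delta$,
$$
B(u,\hat\phi,k_0+\delta)=\sqrt{8/m}\,\bigl[p(t)\,\Gamma(\delta)+o(1)\bigr],
$$
where
$$
\Gamma(\delta)=\int g\Bigl(\delta+\frac{x^2}8\Bigr)p(x)\dd x
=\frac{2e^\delta}{\sqrt3}-\delta-\frac98 .
$$
At $\delta_0=\ln(\sqrt3/2)$ we have $\Gamma(\delta_0)=\frac12\ln\frac43-\frac18$.
Since $\sqrt{8/m}\,p(0)\sim(\pi L)^{-1/2}$, the upper bound follows from
\eqref{NP2} and Lemma \ref{L2}.

For the lower bound take $u=m$. The regions $\{l(m)>m/4-\eta^2/8\}$ and
$\{l(m)>d_\varepsilon(m)\}$ have the same size. By \eqref{size} and \eqref{d},
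$d_\varepsilon(m)-m/4\to\delta_0$. As
$r(m,\hat\phi)=B(m,\hat\phi,d_\varepsilon(m))$, the upper bound is attained.

Finally, the power of $\phi^*$ at $u=8L$ is $O(\varepsilon\sqrt L)$, while
$\beta^\circ(8L)\to1$ by \eqref{env}. The theorem is proved.

\section{Comparison of the Tests for the Point Process}

We now observe on $[0,T]$ the process with intensity $e^{\vartheta\xi_{t-}}$,
and denote its law by $\Pb_\vartheta$. The identity
$\xi_T^2=2\int_0^T\xi_t\dd t+\int_0^T(1-2\xi_{t-})\dd X_t$ turns the usual
log-likelihood ratio
$\int_0^T\vartheta\xi_{t-}\dd X_t-\int_0^T(e^{\vartheta\xi_t}-1)\dd t$ into
$$
l_T(\vartheta)=\vartheta A-\int_0^Tg(\vartheta\xi_t)\dd t,\qquad
A=\frac{T-\xi_T-\xi_T^2}2\le\frac T2+\frac18 .
$$
This function is strictly concave and has a unique maximizer $\hat\vartheta_T$
on $[0,\infty)$. The tests $\bar\phi_T$ and $\hat\phi_T$ reject the hypothesis
if $l_T(\hat\vartheta_T)>b_T$ and $\hat\vartheta_T>c_T$ respectively. Here
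$b_T$ and $c_T$ are the smallest thresholds giving size at most $\varepsilon$.
Let $\beta_T^\circ(\vartheta)$ be the envelope of this experiment, and
$\rho_T$ the supremum of the shortcoming over all $\vartheta>0$.

\begin{theorem}\label{T3}
Let $T\to\infty$ and $\varepsilon\to0$ so that $L=o(T)$ and
$L^{3/2}/T\to\lambda\in[0,\infty]$. Then
$$
\rho_T(\bar\phi_T)\longrightarrow0,\qquad\quad
\rho_T(\hat\phi_T)\longrightarrow2\,\Phi\Bigl(\frac{11\sqrt2}{144}\,\lambda\Bigr)-1 .
$$
\end{theorem}

\noindent{\bf Proof.} We compare the mean of $l_T(\theta)$ under $\Pb_\theta$
with $-\ln\Pb_0\{\hat\vartheta_T>\theta\}$. These agree to the first order in
$\theta$, but not to the second.

In the lemmas below $\theta\to0$ and $u=T\theta\to\infty$. We put
$$
x_t=\theta\xi_t,\qquad s=\sqrt\theta,\qquad n=\sqrt u+T\theta^2,
$$
and all time integrals are over $[0,T]$. By concavity,
$\{\hat\vartheta_T>\theta\}=\{D>0\}$, where
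$$
D=\theta\,l_T'(\theta)=\theta A-\int x_t(e^{x_t}-1)\dd t
=\int x_{t-}\bigl({\rm d}X_t-e^{x_t}\dd t\bigr).
$$
With $\gamma(x)=\frac12x(e^x-1)-g(x)=x^3/12+x^4/24+\cdots$ we have
\begin{equation}\label{dec}
l_T(\theta)=\frac u4+\frac D2+\int\gamma(x_t)\dd t-\frac\theta4(\xi_T+\xi_T^2).
\end{equation}
We also need the law $\Qb_{a,b}$ of the process with intensity
$\exp\{x_{t-}+h(x_{t-})\}$, where
$$
h(x)=a(\sin^2x+\theta)+b\,\theta x,\qquad 0\le a\le1/12,\quad|b|\le1 .
$$
Thus $\Qb_{0,0}=\Pb_\theta$. Since $\xi_t\le t$, all these intensities are
bounded on $[0,T]$. Hence $X_T$ has all exponential moments, which justifies
the use of Dynkin's formula below.

\begin{lemma}\label{L3}
For $\theta\le1/400$ we have $\sup_t\Ex\,e^{s|\xi_t|}\le C$ under $\Qb_{a,b}$
and under every $\Pb_\vartheta$ with $\vartheta\ge\theta$. The constant $C$ is
absolute.
\end{lemma}

\noindent{\bf Proof.} In all these cases the intensity $\mu(z)$ at $\xi=z$
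satisfies ${\rm sgn}(z)(\mu(z)-1)\ge\frac14\min(\theta|z|,1)-\theta$. The
generator of $\xi$ maps $G(z)=\cosh(s(z+1/2))$ to
$$
\bigl[G'(z)+G(z-1)-G(z)\bigr]-2(\mu(z)-1)\sinh(sz)\sinh(s/2).
$$
The bracket is at most $s^2G(z)$. The remaining term is at most $-2s^2G(z)$ for
$|sz|\ge20$, and at most $Cs^2$ for $|sz|<20$. So the sum is at most
$s^2(C-G(z))$, and $\Ex\,G(\xi_t)$ stays bounded. The lemma is proved.

\bigskip

Write $O_k$ for a function bounded by $C(|x|+s)^ke^{C|x|}$. By Lemma \ref{L3},
$\Ex|O_k(x_t)|\le Cs^k$. Write $f_1\approx f_2$ if
$\Ex|\int(f_1-f_2)(x_t)\dd t|=o(n)$; in particular $O_5\approx0$. Under
$\Qb_{a,b}$ consider the stochastic integrals
$$
M(f)=\int f(x_{t-})\bigl({\rm d}X_t-e^{x_t+h(x_t)}\dd t\bigr).
$$
If $f=O_2$, then $\Ex M(f)^2\le CT\theta^2=o(u)$.

\begin{lemma}\label{L4}
Under $\Qb_{a,b}$,
$$
\theta x^2\approx\frac{\theta^2}2,\quad x^4\approx\frac{3\theta^2}4,\quad
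\theta x\approx-\Bigl(\frac14+\frac{3a}2\Bigr)\theta^2,\quad
x^3\approx-\Bigl(\frac{11}{24}+\frac{11a}4\Bigr)\theta^2,
$$
and hence $\gamma\approx-(\frac1{144}+\frac{11a}{48})\theta^2$. Moreover,
$u^{-1}\int x_t^2\dd t\to1/2$ in probability, and
$M(x)/\sqrt{u/2}\Rightarrow{\cal N}(0,1)$.
\end{lemma}

\noindent{\bf Proof.} For a polynomial $f$ of degree at most $3$ put
$F(x)=\int_0^x(f+\frac\theta2f'+\frac{\theta^2}{12}f'')$. Then
$F(x)-F(x-\theta)=\theta f(x)$. Following $F(x_t)$ along the trajectory, we get
the exact identity
$$
\int\Bigl[f\,(e^{x+h}-1)-\frac\theta2f'-\frac{\theta^2}{12}f''\Bigr](x_t)\dd t
=-M(f)-\frac{F(x_T)}\theta .
$$
Here $e^{x+h}-1=x+(a+\frac12)x^2+a\theta+O_3$. For $f=\theta x$, $x^3$,
$\theta$, $x^2$ the right side is $o(\sqrt u)$ in mean. We obtain, in this
order,
\begin{gather*}
\theta x^2\approx\tfrac12\theta^2,\qquad x^4\approx\tfrac32\theta x^2,\qquad
\theta x+(a+\tfrac12)\theta x^2+a\theta^2\approx0,\\
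x^3+(a+\tfrac12)x^4+a\theta x^2-\theta x-\tfrac16\theta^2\approx0 .
\end{gather*}
These give the four relations.

The choice $f=x$ gives $\int x_t^2\dd t=u/2+O(\sqrt u+us)$ in mean. Therefore
the predictable variation of $M(x)/\sqrt{u/2}$ tends to $1$. Lyapunov's
condition holds, because $u^{-2}\Ex\int x_t^4e^{x_t+h(x_t)}\dd t=O(1/T)$. The
martingale central limit theorem completes the proof.

\begin{lemma}\label{L5}
Let $I=\Ex_\theta\,l_T(\theta)$. Then $I=u/4-T\theta^2/144+o(n)$, and under
$\Pb_\theta$
$$
\frac{l_T(\theta)-I}{\sqrt{u/8}}\Longrightarrow{\cal N}(0,1),\qquad\quad
\frac{T(\hat\vartheta_T-\theta)}{\sqrt{2u}}\Longrightarrow{\cal N}(0,1).
$$
\end{lemma}

\noindent{\bf Proof.} Under $\Pb_\theta$ we have $D=M(x)$, and the last term of
\eqref{dec} is bounded in mean. So Lemma \ref{L4} gives the expansion of $I$.
For the first convergence it is enough to show that the variance of
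$\int\gamma(x_t)\dd t$ is $o(u)$.

Construct $\xi$ by thinning a Poisson random measure on the plane, and fix a
time $\tau$. Let $\xi'$ be a copy driven by an independent measure up to time
$\tau$ and by the same measure afterwards. Then $\xi'$ is independent of
$\xi_\tau$. After time $\tau$ the integer $\xi_t-\xi'_t$ moves only towards
zero, by unit steps, and stays at zero once there. In particular it does not
change sign.

The generator maps $e^{-\theta z}$ to $-\theta e^{-\theta z}+e^\theta-1$.
Therefore $\Delta_t=|e^{-x_t}-e^{-x'_t}|$ satisfies, for $t\ge\tau$,
\begin{gather*}
\Ex\Delta_t=e^{-\theta(t-\tau)}\,\Ex\Delta_\tau\le Cs\,e^{-\theta(t-\tau)},\\
\Ex\Delta_t^4\le(\Ex\Delta_t\;\Ex\Delta_t^7)^{1/2}\le Cs^4e^{-\theta(t-\tau)/2}.
\end{gather*}
Since $\gamma=O_3$ and $e^x\gamma'(x)=O_2$, the mean value theorem and
H\"older's inequality give
$$
\bigl|{\rm Cov}\bigl(\gamma(x_\tau),\gamma(x_t)\bigr)\bigr|
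=\bigl|\Ex\,\gamma(x_\tau)\bigl(\gamma(x_t)-\gamma(x'_t)\bigr)\bigr|
\le Cs^6e^{-\theta(t-\tau)/8}.
$$
The variance is thus $O(T\theta^2)=o(u)$.

For the second convergence note that
$\theta^2l_T''(\vartheta)=-\int x_t^2e^{\vartheta\xi_t}\dd t=-u/2+o_P(u)$
uniformly in $0\le\vartheta\le2\theta$. By concavity,
$T(\hat\vartheta_T-\theta)=2D(1+o_P(1))$. The lemma is proved.

\begin{lemma}\label{L6}
$\displaystyle\ln\Pb_0\{\hat\vartheta_T>\theta\}=-\frac u4+\frac{19}{1152}\,T\theta^2+o(n)$.
\end{lemma}

\noindent{\bf Proof.} {\sl Upper bound.} Put $U(x)=x(e^x-1)/2\ge0$. Then
\begin{equation}\label{ch}
\Pb_0\{D>0\}\le\Ex_0e^{D/2}\le e^{u/4+1}\,\Ex_0\exp\Bigl\{-\int U(x_t)\dd t\Bigr\}.
\end{equation}
In the variable $y=s\xi$ the corresponding Feynman--Kac operator is
$$
H\Psi(y)=U(sy)\Psi(y)-\bigl[s\Psi'(y)+\Psi(y-s)-\Psi(y)\bigr].
$$
We approximate its ground state by the Rayleigh--Schr\"odinger expansion. On a
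fixed polynomial times $e^{-y^2/2}$, the operator $H$ acts as
$s^2H_0+s^3H_1+s^4H_2$ with uniform error $O(s^5)$, where
$$
H_0=\frac{y^2-\partial^2}2,\qquad H_1=\frac{y^3}4+\frac{\partial^3}6,\qquad
H_2=\frac{y^4}{12}-\frac{\partial^4}{24}.
$$
The orthonormal Hermite functions $e_k$ satisfy $H_0e_k=(k+\frac12)e_k$ and
$$
y^3e_0=\frac{3e_1+\sqrt6\,e_3}{\sqrt8},\quad
\partial^3e_0=\frac{3e_1-\sqrt6\,e_3}{\sqrt8},\quad
\langle e_0,y^4e_0\rangle=\langle e_0,\partial^4e_0\rangle=\frac34 .
$$
So $f_1=-(\frac54e_1+\frac{\sqrt6}{36}e_3)/\sqrt8$ solves
$(H_0-\frac12)f_1=-H_1e_0$. Also
$H_1^*e_0=(\frac14e_1+\frac{5\sqrt6}{12}e_3)/\sqrt8$, whence
$$
\langle e_0,H_1f_1+H_2e_0\rangle=-\frac{55}{1152}+\frac1{32}=-\frac{19}{1152}.
$$
The equation $(H_0-\frac12)f_2=-\frac{19}{1152}e_0-H_1f_1-H_2e_0$ therefore has
a solution in the span of $e_1,\dots,e_6$. For $\Psi_0=e_0+sf_1+s^2f_2$ we get
$$
\sup_y|(H-\nu)\Psi_0(y)|\le C_0s^5,\qquad \nu=\frac\theta2-\frac{19}{1152}\theta^2 .
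$$

To obtain a positive supersolution, put $\Psi=\Psi_0+\delta$ with
$\delta=C_0s^3+1/u$. The function $\Psi_0$ can be negative only for
$|y|\ge cs^{-1/3}$, where it is $o(s^3)$. Hence $\Psi\ge\delta/2$. Further,
$$
(H-\nu)\Psi\ge-C_0s^5+\delta\,\bigl(U(sy)-\nu\bigr).
$$
For $|y|\ge2$ we have $U(sy)-\nu\ge s^2$, and the right side is nonnegative.
For $|y|\le2$ it is at least $-2\delta\theta$, while $\Psi\ge c$. Thus
$H\Psi\ge(\nu-C\delta\theta)\Psi$ everywhere, and
$$
\Psi(s\xi_t)\exp\Bigl\{(\nu-C\delta\theta)t-\int_0^tU(x_\tau)\dd\tau\Bigr\}
$$
is a $\Pb_0$-supermartingale. The last expectation in \eqref{ch} is therefore
at most $C\delta^{-1}e^{-\nu T+C\delta u}=e^{-\nu T+o(n)}$, as required.

\medskip

{\sl Lower bound.} Now fix $\delta\in(0,1)$ and take $\Qb=\Qb_{a,b}$ with
$a=1/12$ and $b=\delta-1/32$. We have
\begin{align*}
D&=M(x)+\int\bigl[xe^x(e^h-1)\bigr](x_t)\dd t,\\
\ln\frac{{\rm d}\Qb}{{\rm d}\Pb_\theta}&=M(h)+\int\bigl[e^x(he^h-e^h+1)\bigr](x_t)\dd t .
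\end{align*}
By Lemma \ref{L4}, under $\Qb$ we have $\gamma\approx-\frac{30}{1152}\theta^2$ and
\begin{align*}
xe^x(e^h-1)&\approx a(x^3+\theta x+x^4+\theta x^2)+b\,\theta x^2
\approx\bigl(\tfrac1{64}+\tfrac b2\bigr)\theta^2=\tfrac\delta2\theta^2,\\
e^x(he^h-e^h+1)&\approx\tfrac12a^2(x^2+\theta)^2\approx\tfrac{11}{1152}\theta^2 .
\end{align*}
Together with \eqref{dec} this gives, in $\Qb$-probability,
$$
D=M(x)+\frac\delta2T\theta^2+o(n),\qquad
\ln\frac{{\rm d}\Qb}{{\rm d}\Pb_0}=\frac u4+\frac D2-\frac{19}{1152}T\theta^2+o(n).
$$
By Lemma \ref{L4}, the probability of $\{\delta\sqrt u/2<M(x)<\delta\sqrt u\}$
has a positive limit. So $\Qb\{0<D<2\delta n\}$ stays bounded away from zero.
Changing the measure back, we get
$$
\ln\Pb_0\{D>0\}\ge-\frac u4+\frac{19}{1152}T\theta^2-\delta n-o(n).
$$
Since $\delta$ is arbitrary, the lemma is proved.

\bigskip

{\sl The thresholds.} Put $N=\sqrt L+L^2/T=o(L)$. We apply Lemma \ref{L6} with
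$u/4=L+\frac{19}{72}L^2/T\pm\delta N$, for any fixed $\delta>0$, and obtain
\begin{equation}\label{c}
\frac{Tc_T}4=L+\frac{19}{72}\,\frac{L^2}T+o(N).
\end{equation}

Next we show that $b_T\le d=L+2\ln L$. By Lemma \ref{L6},
$\Pb_0\{\hat\vartheta_T>5L/T\}=o(\varepsilon)$. Suppose that
$\hat\vartheta_T\le5L/T$ and $l_T(\hat\vartheta_T)>d$. Since
$l_T(\vartheta)\le T\vartheta$, we have $T\hat\vartheta_T>L$. For
$j=\lfloor T\hat\vartheta_T\rfloor\le5L$, concavity and $l_T(0)=0$ give
$l_T(j/T)\ge(1-1/L)d\ge d-2$. By Markov's inequality for $e^{l_T(j/T)}$,
$$
\Pb_0\{l_T(\hat\vartheta_T)>d\}\le5Le^{2-d}+o(\varepsilon)=o(\varepsilon),
$$
which proves the claim.

\medskip

{\sl The powers.} Take any sequence of alternatives $\vartheta=\vartheta_T$ and
put $u=T\vartheta$. After passing to a subsequence, three cases are possible.

1. If $u\le L/2$, then $l_T(\vartheta)\le L/2$, and
$\beta_T^\circ(\vartheta)\to0$ by \eqref{NP1}. Both shortcomings vanish.

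2. Let $\vartheta$ stay bounded away from zero. Lemma \ref{L3}, with a small
fixed $\theta$, bounds an exponential moment of $\xi_t$. Hence
$l_T'(5L/T)=T/2+o_P(T)$ and, by concavity, $l_T(5L/T)\ge(5/2+o_P(1))L$. Both
tests have power tending to $1$.

3. Let $\vartheta\to0$ and $u\ge L/2$. We use Lemma \ref{L5} with
$\theta=\vartheta$, and put
$$
y=\frac{I-L}{\sqrt{u/8}},\qquad\quad \hat y=\frac{u/4-Tc_T/4}{\sqrt{u/8}} .
$$
Since $\ln L=o(\sqrt u)$, inequality \eqref{NP1} gives
$\beta_T^\circ(\vartheta)=\Phi(y)+o(1)$. Also
$$
\Ex_\vartheta\bar\phi_T\ge\Pb_\vartheta\{l_T(\vartheta)>L+2\ln L\}=\Phi(y)+o(1).
$$
This completes the proof that $\rho_T(\bar\phi_T)\to0$.

For the Wald test, $\Ex_\vartheta\hat\phi_T=\Phi(\hat y)+o(1)$. If $u/L$ has a
limit in $[1/2,\infty]$ different from $4$, then $y$ and $\hat y$ tend to the
same infinity, and the shortcoming vanishes. If $u\sim4L$, then
$I=u/4-\frac8{72}L^2/T+o(N)$, and by \eqref{c}
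$$
y-\hat y=\frac{\frac{11}{72}L^2/T+o(N)}{\sqrt{u/8}}\longrightarrow
\Lambda=\frac{11\sqrt2}{72}\,\lambda .
$$
An interval of length $\Lambda$ has normal measure at most
$2\Phi(\Lambda/2)-1$, so this number bounds $\limsup\rho_T(\hat\phi_T)$. It is
attained at $u=4L+\frac34L^2/T$, where $y\to\Lambda/2$ and
$\hat y\to-\Lambda/2$, also when $\Lambda=\infty$. Theorem \ref{T3} is proved.

\section{Discussion}

\noindent{\bf Remark 1.} The difference between Theorems \ref{T1} and \ref{T2}
can be read from \eqref{w}. The relevant alternatives are close to $m$, and
under them $R$ is of order $1/m$. The Neyman--Pearson test against $u=m$
corresponds to $w=1-2R$, and the curve $(1-R)^2$ is tangent to this line at
$R=0$. The line $1-R$ has half the slope: the Wald test is exactly the
Neyman--Pearson test against $u=2m$ (compare \cite{ERS}). It touches the
envelope, but at a point where the power is already close to $1$.

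\bigskip

\noindent{\bf Remark 2.} The constants in Theorems \ref{T1} and \ref{T2} are
approximately $0.0130$ and $0.0106$. At $\varepsilon=0.05$ the leading terms
equal $0.0025$ and $0.0061$, which suggests why the curves in \cite{DK} look
identical. These two numbers are asymptotic approximations, not proved bounds
at that level.

\bigskip

\noindent{\bf Remark 3.} Theorems \ref{T1} and \ref{T2} describe the limit power
functions of \cite{DK}, which are the same for all smooth $\psi$. Theorem
\ref{T3} is proved only for $\psi(x)=e^x$. Its constant comes from the cubic
term of $\gamma$, which disappears in the limit \eqref{OU}. For other functions
$\psi$ we expect the constant to depend on $\psi''(0)$.

\end{document}
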